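# When Does Distributional Robustness Alone Recover the Skeleton of a Bayesian Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether distributionally robust regression, with no penalty and no norm constraint, selects the skeleton of a discrete Bayesian network. For binary networks of bounded degree on $n$ nodes and Wasserstein balls with an $\ell_q$ transport cost, we determine how the sample complexity depends on $n$. Under a bounded spectrum and a certificate condition, the robust estimator coincides exactly with the lasso once the sample is large enough. For finite $q$, exact support recovery takes $\Theta(n)$ samples and recovery by thresholding takes $\Theta(n^{1/q})$. For $q=\infty$, both take $\Theta(\log n)$. The lower bounds hold for every such network with conditional probabilities bounded away from zero, and for all radii at once. When the non-neighbors are independent fair coins, we locate the sharp threshold for exact recovery. We also show that more data does not bring exact sparsity for KL balls or for radii inversely proportional to the sample size.

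## 1 Introduction

The skeleton of a Bayesian network records which pairs of variables are joined by an edge. It can be learned by regressing each variable on all the others and keeping the predictors with non-zero weight. With a sparsity penalty and suitable incoherence, this takes a number of samples logarithmic in the number $n$ of nodes [Barik and Honorio, 2020].

Li and Ziebart [2023] replace the penalty by distributionally robust optimization (DRO). They minimize the worst squared loss over a Wasserstein or Kullback–Leibler (KL) ball of distributions on the discrete state space, and they also state logarithmic guarantees. Their proofs use a block-norm constraint whose Lagrange multiplier lies in a prescribed positive interval. The constraint is introduced for the analysis and does not appear in the objectives they optimize. This raises the question of whether the ambiguity set can select the skeleton by itself.

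There is reason to doubt it. If a variable has weight zero, changing its value gains the adversary nothing. Under the Hamming cost an optimal adversary leaves such variables untouched, so nothing seems to hold their weights at zero.

In this paper, we show that selection nevertheless occurs. The adversary flips the response on the best-fitted samples. On a discrete space many samples tie for the best fit, and the freedom to choose among them can cancel every spurious correlation exactly. The robust estimator is then the lasso. However, the choice has one degree of freedom per sample and must satisfy one equation per non-neighbor, which makes it expensive in samples. We obtain the following sample complexities, where success means that every minimizer gives the correct neighborhood.

| Ambiguity set | Recovery by thresholding | Exact support |
|---|---|---|
| Wasserstein, $\ell_1$ cost (Hamming) | $\Theta(n)$ | $\Theta(n)$ |
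| Wasserstein, $\ell_q$ cost, $1<q<\infty$ | $\Theta(n^{1/q})$ | $\Theta(n)$ |
| Wasserstein, $\ell_\infty$ cost (total variation) | $\Theta(\log n)$ | $\Theta(\log n)$ |
| KL divergence | $\Omega(n)$ | no sample size suffices |

The first and last rows are the cases that Li and Ziebart implement. Logarithmic rates therefore do not carry over to their unconstrained estimators, while a total variation ball does attain such a rate. We make no claim about the constrained program.

### 1.1 Related Work

On Euclidean spaces, robustness is often equivalent to regularization, with an $\ell_\infty$ cost producing an $\ell_1$ penalty [Xu et al., 2010, Chen and Paschalidis, 2018, Blanchet et al., 2019]. Error bounds for sparse models are known for adversarial training [Xie and Huo, 2024] and for Wasserstein orders at least two [Stefansson et al., 2026]. Ribeiro et al. [2023] and Stefansson et al. [2026] show that small radii lead to minimum-norm interpolation. These analyses let the features move continuously. In our setting the transition away from interpolation is governed by the sample size, and no radius avoids it.

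Adversaries that flip labels appear in Shafieezadeh-Abadeh et al. [2019], and Li et al. [2022] apply DRO to discrete Markov networks. The closest work on the estimator itself is that of Selvi et al. [2022] and Belbasi et al. [2023], who use the same family of costs on categorical features. They give algorithms and show that, for Lipschitz losses, the robust objective is in general not a regularized empirical risk. Our equivalence concerns the minimizer under squared loss. We know of no earlier matching bounds for support recovery by unpenalized DRO on a discrete space.

Our certificate adapts the primal-dual witness of Wainwright [2009] and can be expressed through the zonoid regions of Koshevoy and Mosler [1997]. The lower bounds use an observation of Odlyzko [1988] and a smoothing argument in the spirit of Oliveira [2016]. The sharp threshold relies on the statistical dimension [Amelunxen et al., 2014] and the universality theorem of Oymak and Tropp [2018].

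## 2 Preliminaries

### 2.1 Notations

We write $v_T$ for the restriction of a vector to an index set $T$, and $\mathbf 1_A$ for the indicator of $A$. The samples $x^{(1)},\dots,x^{(m)}$ are i.i.d. from $\mathbb P$ and form the rows of the data matrix. Their empirical distribution is $\tilde{\mathbb P}$, with expectation $\tilde{\mathbb E}$. We fix $q\in[1,\infty]$ and set
$$D_q=n^{1/q}\quad(q<\infty),\qquad D_\infty=\log n.$$
Positive constants $c,C$ may change from line to line. They depend only on $q$ and the parameters of the assumptions in force, and $n$ is taken larger than such a constant.

### 2.2 Bayesian Network Skeleton Learning

Unless stated otherwise, $\mathbb P$ is the law of a Bayesian network $X\in\{-1,1\}^n$, and $H=\mathbb E[XX^\intercal]$.

**Assumption 1** (Bounded degree and positivity). The skeleton has maximum degree at most $d$, and every entry of every conditional probability table is at least $\kappa>0$.

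**Assumption 2** (Bounded spectrum). $H\preceq KI$.

Fix a node $r$. Let $S$ be its set of neighbors and $S^c=[n]\setminus(S\cup\{r\})$. Put $Z=X_rX$, so that $Z_r=1$, and likewise $z=x_rx$. A weight vector is a vector $W\in\mathbb R^n$ with $W_r=0$. Its loss, and its risk under a distribution $\nu$, are
$$\ell_W(x)=\tfrac12(x_r-W\cdot x)^2=\tfrac12(1-W\cdot z)^2,\qquad R^\nu(W)=\mathbb E_\nu\ell_W .$$

## 3 Analysis

We first identify the mechanism of selection and then determine the number of samples it needs. Complete proofs are in Appendix A.

### 3.1 Basic Formulation

Let $\mathrm{dist}(x,x')=\frac12\|x-x'\|_q$, so that changing $k\ge1$ coordinates costs $k^{1/q}$. Let $\mathcal A_\varepsilon(\nu)$ consist of the distributions on the cube obtainable from $\nu$ by a transport plan of expected cost at most $\varepsilon$. The robust and lasso objectives are
$$F^\nu(W)=\max_{\mathbb Q\in\mathcal A_\varepsilon(\nu)}R^{\mathbb Q}(W),\qquad L^\nu(W)=R^\nu(W)+2\varepsilon\|W\|_1 .$$
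We write $\tilde F,\tilde L,\tilde R$ when $\nu=\tilde{\mathbb P}$. A *minimizer* means a minimizer of $\tilde F$ over all weight vectors.

Set $|W|_*=\|W\|_\infty$ if $q=1$ and $|W|_*=\|W\|_1$ otherwise. Define
$$A(W)=\{x: z_j=\operatorname{sign}W_j\text{ whenever }W_j\neq0\},$$
the set on which $W\cdot z=\|W\|_1$. A *certificate* for $W$ under $\nu$ is a function $u:\{-1,1\}^n\to[0,1]$ that vanishes off $A(W)$ and satisfies
$$\mathbb E_\nu u=\varepsilon,\qquad \mathbb E_\nu[(1-W\cdot Z-2u)Z_j]=0\quad\text{for all }j\ne r. \tag{1}$$
The value $u(x)$ is the probability with which the adversary flips the response at $x$.

**Proposition 3** (Lasso equivalence). *Let $|W|_*<1$.*

*(a) $F^\nu(W)\le L^\nu(W)$.*

*(b) If $W$ has a certificate under $\nu$, then it minimizes both $F^\nu$ and $L^\nu$. It is the only minimizer of either if $\mathbb E_\nu XX^\intercal\succ0$.*

*(c) Suppose that $q<\infty$, that $W$ has at least two non-zero entries, and that $\varepsilon\le\nu(A(W))$. If $W$ minimizes $F^\nu$, then it has a certificate under $\nu$.*

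The lasso only requires the dual vector $\mathbb E_\nu[(1-W\cdot Z)Z]/(2\varepsilon)$ to have entries in $[-1,1]$ on the unused predictors. Equation (1) requires this vector to be the mean of $Z$ over a part of $A(W)$ of mass $\varepsilon$. Equivalently, it must lie in the zonoid region of level $\varepsilon/\nu(A(W))$ of the law of $Z$ given $A(W)$. We assume this at the population level, with a margin.

**Assumption 4** (Interior certificate). There are $\beta,\eta>0$ such that each node $r$ has a weight vector $W^\circ$ with support $S$ and
$$\min_{j\in S}|W_j^\circ|\ge\beta,\qquad |W^\circ|_*\le1-\eta.$$
Moreover, $W^\circ$ has a certificate $u$ under $\mathbb P$ with $\eta\le u\le1-\eta$ on $A:=A(W^\circ)$.

Thus $W^\circ$ is the population lasso solution, and the radius is a constant, since $\eta\kappa^{d+1}\le\varepsilon<1$. In the range covered by Proposition 3(c), a certificate is necessary for exact recovery even with infinite data. Section 4 verifies the assumption for two families of networks.

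### 3.2 Wasserstein DRO

The upper bounds rest on two lemmas.

**Lemma 5.** *Under Assumptions 1 and 2, $\mathbb E|v\cdot Z|\ge c\|v\|_2$ for all $v\in\mathbb R^n$. If $v_S=0$, then also $\mathbb E[\mathbf 1_A|v\cdot Z|]\ge c\|v\|_2$.*

**Lemma 6.** *Suppose Assumption 2 holds and $m\ge D_q$. For a constant $B$, let*
$$\mathcal V_q=\{v:\|v\|_2\le1,\ \|v_T\|_1\le B|T|^{1/(2q)}\text{ for all }T\neq\emptyset\}.$$
*Fix a function $h$ with $|h|\le B$, and let $\varphi(t)$ be $t$ or $|t|$. With probability at least $1-n^{-3}$,*
$$\sup_{v\in\mathcal V_q}\big|(\tilde{\mathbb E}-\mathbb E)[h\,\varphi(v\cdot Z)]\big|\le C_B\sqrt{D_q/m}.$$

For $B\ge1$, the set $\mathcal V_1$ is the whole Euclidean unit ball.

**Theorem 7** (Upper bounds). *Under Assumptions 1, 2 and 4, each of the following holds at all nodes simultaneously with probability at least $1-1/n$.*

*(a) If $m\ge CD_q$, every minimizer satisfies $\|\hat W-W^\circ\|_2\le C(D_q/m)^{1/4}$, and thresholding at $\beta/2$ recovers the skeleton.*

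*(b) If $m\ge Cn$, or if $q=\infty$ and $m\ge C\log n$, the minimizer is unique. It equals the unique minimizer of $\tilde L$, and its support is exactly $S$.*

*Proof sketch.* An adversary that changes the coordinates in $T$ forces $\|\hat W_T\|_1\le C|T|^{1/(2q)}$. This places the normalized error in $\mathcal V_q$ and leads to (a). For (b), the population certificate satisfies the empirical version of (1) up to Euclidean error $O(\sqrt{n/m})$. Small changes to the flip probabilities produce every correction in a ball of constant radius, so the error can be removed. When $q=\infty$, a moved sample may also change its non-neighbor coordinates for free, and an $\ell_\infty$ bound on the error suffices. ∎

For the lower bounds, let $M$ be the $m\times|S^c|$ matrix of non-neighbor columns.

**Lemma 8.** *Suppose Assumption 1 holds.*

*(a) If $m<n-d$, then $M$ has rank $m$ with probability at least $1-\kappa^{-2}/(n-d-m)$.*

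*(b) If $m\le cn$, then $MM^\intercal\succeq cnI$ with probability at least $1-e^{-cn}$.*

*(c) If $m\le c\log n$, then every vector in $\{-1,1\}^m$ is a column of $M$ with probability at least $1-1/n$.*

**Theorem 9** (Lower bounds). *Take any network satisfying Assumption 1 and any node with $S\ne\emptyset$.*

*(a) Let $m\le cD_q$. With probability at least $1-1/n$, for every $\varepsilon\ge0$ some minimizer gives weight zero to all true neighbors. On the same event, for every $\varepsilon\le1/2$, all minimizers satisfy*
$$\hat W\cdot x^{(i)}=(1-2\varepsilon)x_r^{(i)}\qquad\text{for all }i\in[m].$$

*(b) Let $q<\infty$ and $m<n-d$. With probability at least*
$$1-\frac{1}{\kappa^2(n-d-m)}-2^de^{-\kappa^{d+1}m},$$
*there is no $\varepsilon\geq 0$ for which a minimizer has support $S$.*

Both statements cover radii chosen from the data. Together with Theorem 7, they give the first three rows of the table. For $1<q<\infty$ there are three regimes. When $m\ll n^{1/q}$, the estimator memorizes shrunken responses. When $n^{1/q}\ll m\ll n$, it is consistent but has false non-zero weights. When $m\gg n$, it is the lasso.

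The last transition is sharp when the non-neighbors are independent.

**Theorem 10** (Sharp threshold). *Let $q<\infty$. Fix a network on $\{r\}\cup S$ with $|S|\ge2$, and extend it to $n$ nodes by adding isolated fair coins. Suppose Assumption 1 holds, and Assumption 4 holds at $r$ for a fixed $\varepsilon$. Put*
$$p=\mathbb P(A),\qquad \sigma^2=\mathbb E\big(1-W^\circ\cdot Z-\tfrac{2\varepsilon}{p}\mathbf 1_A\big)^2,\qquad 
\delta=\sup_U\frac{4p^2(\mathbb E[gU])^2}{\sigma^2+4p\operatorname{Var}U},$$
*where $g$ is standard normal and $U$ ranges over $[0,1]$-valued functions of $g$ with mean $\varepsilon/p$. Let $n\to\infty$ and $m/n\to\lambda\in(0,\infty)$. With probability tending to one:*

*(a) if $\lambda>1/\delta$, the minimizer is unique, equals the lasso solution, and has support $S$;*

*(b) if $\lambda<1/\delta$, no minimizer has support $S$.*

*As $\varepsilon\to0$, the threshold is $1/\delta=(1+o(1))\,\sigma^2/(8\varepsilon^2\log(1/\varepsilon))$.*

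### 3.3 Kullback–Leibler DRO and Other Non-Sparse Regimes

Exact selection requires the adversary to distinguish between samples that agree on $(X_r,X_S)$. We call a configuration of these variables a *cell*. In Lemma 11 and Theorem 12(c), the variables may be categorical, with dummy or effects encoding $\mathcal E$ as in Li and Ziebart [2023]. The loss is then $\frac12\|\mathcal E(x_r)-\sum_{j\ne r}W_j^\intercal\mathcal E(x_j)\|_2^2$ and the cost is $\frac12\|\mathcal E(x)-\mathcal E(x')\|_q$.

**Lemma 11.** *Under Assumption 1, the following hold with probability at least $1-Ce^{-c\min(m,n)}$. Every cell has empirical mass at least $c$. No non-zero function $h$ of the cell satisfies $\tilde{\mathbb E}[h\,\mathcal E(X_j)]=0$ for all $j\in S^c$.*

**Theorem 12.** *Suppose Assumption 1 holds and $S\ne\emptyset$. In each case below, with probability tending to one as $\min(m,n)\to\infty$, no radius in the stated range has a minimizer with support $S$.*

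*(a) The variables are binary, the ambiguity set is $\{\mathbb Q:\mathrm{KL}(\mathbb Q\|\tilde{\mathbb P})\le\varepsilon\}$, and $\varepsilon\ge0$.*

*(b) The variables are binary, the ball is Wasserstein with any $q\in[1,\infty]$, and $\varepsilon\le c/\sqrt m$.*

*(c) The response has at least three levels, the ball is Wasserstein with $q<\infty$, and $\varepsilon\le\varepsilon_1$. Here the law of $(X_r,X_S)$ is fixed, and $\varepsilon_1>0$ depends on it. We assume that, at the population least-squares fit $W^*$ on $S$, a unique ordered pair of distinct cells maximizes the gain in loss per unit cost.*

Part (b) includes the radius $\varepsilon_0/m$ of Li and Ziebart [2023]. Part (c) shows that the lasso equivalence does not extend to general categorical responses.

For KL balls, Lemma 8(a) also gives the remaining entry of the table. If $m\le n/2$, then with high probability the non-neighbors alone interpolate the response, and this fit has zero robust risk.

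## 4 Examples

**Proposition 13.** *Assumptions 1, 2 and 4 hold, with parameters independent of $n$, for the following networks of degree at most $d$.*

*(a) Weak interactions, any $q$. Each $f_j(x)=\mathbb E[X_j\mid X_{\mathrm{Pa}_j}=x]$ is odd, roots are fair, and $|f_j|\le\theta\le\theta_0(d)$. Every edge has $|H_{ij}|\ge4\beta$, and $40d^2\theta^2\le\varepsilon\le\beta\le\theta$.*

*(b) Forests, $q=1$. Roots are fair, and each other variable equals its single parent times an independent random sign. The edge correlations have absolute values in $[\rho_0,\rho_1]$, where $\rho_0>0$ and $\rho_1\max(1,d-1)<1$. The radius is any sufficiently small positive constant.*

Family (a) allows nonlinear conditional probabilities and contains a network on every DAG of degree at most $d$. For example, take $f_j=(\theta/d)\sum_{i\in\mathrm{Pa}_j}x_i$ and $\varepsilon=\beta=\theta/(8d)$ with $\theta$ small. Here population least squares gives non-zero weight to non-adjacent co-parents, and the robust estimator removes those weights exactly. Family (b) contains Markov chains with arbitrarily strong fixed links.

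For Theorem 12(c), encode a ternary response by $(1,0),(0,1),(-1,-1)$, give it one binary neighbor, and let $W^*=(w_1,w_2)$ be small. The four steepest moves change only the response, to its third level. They have equal costs and gains $\frac12\pm(2w_1+w_2)$ and $\frac12\pm(w_1+2w_2)$. The uniqueness hypothesis therefore holds whenever $|w_1|\ne|w_2|$.

## 5 Discussion and Conclusion

We showed that an ambiguity set on the cube can select the skeleton without a penalty, and that it does so by reproducing the lasso. Among the $\ell_q$ costs, only total variation matches the logarithmic sample complexity of the lasso.

Our rates are tight in $n$, but the constants are exponential in $d$ and have not been optimized. The results concern exact minimizers. Theorem 9(a) shows that the objective does not determine the neighborhood, and it leaves open whether an added rule, such as minimizing the $\ell_1$ norm among minimizers, does so. Finding an ambiguity set that gives exact group sparsity for responses with many levels is a natural next step.

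## A Technical Proofs

We use two facts about the robust problem, valid for both Wasserstein and KL balls.

**Stationarity.** If $W$ is a minimizer, some worst-case $\mathbb Q$ satisfies $\nabla R^{\mathbb Q}(W)=0$. This follows from Danskin's theorem, because the ambiguity set is compact and convex and the risk is linear in $\mathbb Q$.

**No slack.** Suppose the robust risk of $W$ is below the largest loss at a point the adversary may use. Then no plan of cost strictly below $\varepsilon$ attains it. Otherwise the remaining budget could mix in a little mass at a point of largest loss.

We also use three consequences of Assumption 1.

**(N1)** Every configuration of $k$ variables has probability at least $\kappa^k$.

**(N2)** Reveal the columns of the data matrix in topological order. Given the earlier columns, the next has independent entries, each taking each value with probability at least $\kappa$.

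**(N3)** The moral graph has degree at most $d^2$, so it splits into $d^2+1$ independent sets. Given all variables outside an independent set $I$, those in $I$ are independent. Each takes each value with probability at least $\kappa'=\kappa^{d+2}$, because its conditional weights are products of at most $d+1$ table entries and it has at most $1/\kappa$ values. A binary variable of this kind can be generated by first declaring it *fair* with probability $2\kappa'$, in which case it receives a uniform sign.

### A.1 Proof of Proposition 3

Let $a=\|W\|_1$. Flipping the response changes the loss by $2W\cdot z\le2a$, with equality exactly on $A(W)$. Flipping a coordinate $j\ne r$ increases the loss by at most
$$2|W_j|(1+a-|W_j|)=2a-2(1-|W_j|)(a-|W_j|)\le2a. \tag{2}$$
If $q=1$, we sum these bounds along a path. If $q>1$, then $a<1$ and all losses lie in $[(1-a)^2/2,(1+a)^2/2]$, an interval of length $2a$. In both cases
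$$\ell_W(x')-\ell_W(x)\le2a\,\mathrm{dist}(x,x'), \tag{3}$$
which proves (a).

For any $[0,1]$-valued $u$ with $\mathbb E_\nu u=\varepsilon$, flipping the response with probability $u$ is feasible. The resulting risk of a weight vector $V$ satisfies
$$G_u(V):=R^\nu(V)+2\mathbb E_\nu[u\,V\cdot Z]\le\min\{F^\nu(V),L^\nu(V)\}. \tag{4}$$
If $u$ is a certificate, then $\nabla G_u(W)=0$ and $G_u(W)=L^\nu(W)\ge F^\nu(W)$. The function $G_u$ is convex, and strictly so if $\mathbb E_\nu XX^\intercal\succ0$. This proves (b).

Under the hypotheses of (c), inequality (2) is strict. Inequality (3) is then strict for every move of two or more coordinates. For $q=1$ this follows by summing, and for $1<q<\infty$ it holds because the cost exceeds one. So the only non-trivial moves attaining (3) are response flips on $A(W)$.

Since $\varepsilon\le\nu(A(W))$, the whole budget can be spent on these moves, and every worst-case plan must do so. Its risk function is some $G_u$ with $u$ supported on $A(W)$. Stationarity now gives (1). ∎

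### A.2 Proof of Lemma 5

Note that $|v\cdot Z|=|v\cdot X|$. Take an independent set $I$ as in (N3), and let $J\subseteq I$ be its random set of fair coordinates. Condition on $J$ and $X_{[n]\setminus J}$. By symmetry and Khintchine's inequality, the conditional mean of $|v\cdot X|$ is at least $\|v_J\|_2/\sqrt2$. Jensen's inequality over $J$ gives
$$\mathbb E\big[|v\cdot X|\,\big|\,X_{[n]\setminus I}\big]\ge\kappa'\|v_I\|_2 .$$
Choosing $I$ with $\|v_I\|_2^2\ge\|v\|_2^2/(d^2+1)$ proves the first claim.

Choosing $I\subseteq S^c$ in the same way and using (N1) gives $\mathbb E[\mathbf 1_A|v\cdot Z|]\ge c\|v_{S^c}\|_2$. If $v_S=0$, the same expectation is also at least $\mathbb P(A)|v_r|-\sqrt K\|v_{S^c}\|_2$. A suitable convex combination of the two bounds proves the second claim. ∎

### A.3 Proof of Lemma 6

Let $Y$ be the supremum. By symmetrization and contraction, $\mathbb EY\le C\,\mathbb E\sup_{v\in\mathcal V_q}v\cdot g$, where $g=m^{-1}\sum_i\sigma_iz^{(i)}$ and the $\sigma_i$ are independent uniform signs.

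Put $T(t)=\{j:|g_j|>t\}$, so that $\mathbb E|T(t)|\le2ne^{-mt^2/2}$. For $q<\infty$, we have $v\cdot g\le\int_0^\infty\|v_{T(t)}\|_1\,dt$. Hence
$$\mathbb E\sup_{v\in\mathcal V_q}v\cdot g\le B\int_0^\infty(2ne^{-mt^2/2})^{1/(2q)}dt\le C\sqrt{D_q/m}.$$
For $q=\infty$, the same bound follows from $v\cdot g\le B\|g\|_\infty$.

Talagrand's inequality [Bousquet, 2002] states that, for functions bounded by $b$ with variances at most $\tau^2$,
$$Y\le C\big(\mathbb EY+\tau\sqrt{t/m}+bt/m\big)$$
with probability at least $1-e^{-t}$. Here $\tau^2\le B^2K$ and $b\le B^2n^{1/(2q)}$. Take $t=3\log n$, and use $n^{1/(2q)}\log n\le CD_q$ and $m\ge D_q$. ∎

### A.4 Proof of Theorem 7

At each node we use a bounded number of events of probability at least $1-n^{-3}$, so a union bound handles all nodes. Fix $r$, and let
$$s=\operatorname{sign}W_S^\circ,\qquad \xi=1-W^\circ\cdot Z-2u,\qquad \omega_0=\sqrt{\log n/m}.$$
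Then $|\xi|\le d+3$ and $\mathbb E[\xi Z_j]=0$ for $j\ne r$. Define $\hat u=\varepsilon u/\tilde{\mathbb E}u$. Since $\varepsilon\ge c$, Hoeffding's inequality gives $|\hat u-u|\le C\omega_0$. Thus $0\le\hat u<1$ and $\tilde{\mathbb E}\hat u=\varepsilon$.

**(i) Consistency.** Fix $W$ and a non-empty set $T$ not containing $r$. Resetting $x_T$ to $\pm\operatorname{sign}W_T$, with zeros assigned either sign, gives two residuals that differ by $2\|W_T\|_1$. One of the two points therefore has loss at least $\|W_T\|_1^2/2$. Moving a fraction $\varepsilon|T|^{-1/q}$ of each sample to that point is feasible, so
$$\tilde F(W)\ge\tfrac12\varepsilon|T|^{-1/q}\|W_T\|_1^2 .$$
In particular, minimizers exist. Since $\tilde F(0)=1/2$, each satisfies $\|\hat W_T\|_1\le\varepsilon^{-1/2}|T|^{1/(2q)}$.

Let $v=(\hat W-W^\circ)/\max(1,\|\hat W-W^\circ\|_2)$. Then $v\in\mathcal V_q$ with $B=\varepsilon^{-1/2}+d+3$. By (4), convexity and Proposition 3(a),
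$$G_{\hat u}(W^\circ+v)\le\tilde F(W^\circ+v)\le\tilde F(W^\circ)\le\tilde L(W^\circ)=G_{\hat u}(W^\circ).$$
Expanding the quadratic $G_{\hat u}$ yields
$$\tfrac12\tilde{\mathbb E}(v\cdot Z)^2\le\tilde{\mathbb E}[\xi\,v\cdot Z]+2\tilde{\mathbb E}[(u-\hat u)\,v\cdot Z].$$
Put $y=\tilde{\mathbb E}|v\cdot Z|$ and $\omega=\sqrt{D_q/m}$. Lemma 6 gives $y^2\le C\omega(1+y)$, so $y\le C\sqrt\omega$. Lemmas 5 and 6 give $y\ge c\|v\|_2-C\omega$. Hence $\|v\|_2\le C\sqrt\omega$.

For $m\ge CD_q$ this bound is below $\min(1,\beta/2)$. Then $v=\hat W-W^\circ$, and (a) follows.

**(ii) The candidate solution.** Let $\tilde H=\tilde{\mathbb E}XX^\intercal$. Define $\tilde W$ to vanish off $S$, with
$$\tilde W_S=\tilde H_{SS}^{-1}(\tilde{\mathbb E}Z_S-2\varepsilon s). \tag{5}$$
By (1), $W^\circ$ satisfies the population version of (5), and $H\succeq cI$ by Lemma 5. Hoeffding's inequality therefore gives $\tilde H_{SS}\succ0$ and $\|\tilde W-W^\circ\|_1\le C\omega_0$. So $\tilde W$ has support $S$, signs $s$, and $|\tilde W|_*<1$.

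By (5), any function supported on $A$ with empirical mean $\varepsilon$ satisfies the equations in (1) for $\tilde W$ indexed by $j\in S$.

**(iii) Exact recovery when $m\ge Cn$.** Let $J=S^c\cup\{r\}$, and define $b\in\mathbb R^J$ by
$$b_r=2(\varepsilon-\tilde{\mathbb E}u),\qquad b_j=\tilde{\mathbb E}[(1-\tilde W\cdot Z-2u)Z_j]\quad(j\in S^c).$$
Apply Lemma 6 to the unit ball. For every unit vector $v$ supported on $S^c$,
$$|v\cdot b|\le|\tilde{\mathbb E}[\xi\,v\cdot Z]|+\|\tilde W-W^\circ\|_1\,\tilde{\mathbb E}|v\cdot Z|\le C\sqrt{n/m}.$$
Also $|b_r|\le C\omega_0$, so $\|b\|_2\le C\sqrt{n/m}$.

The compact convex set $\{2\tilde{\mathbb E}[u'Z_J]:|u'|\le\eta\mathbf 1_A\}$ has support function $v\mapsto2\eta\tilde{\mathbb E}[\mathbf 1_A|v\cdot Z_J|]$. By Lemmas 5 and 6, this is at least $2\eta(c-C\sqrt{n/m})$ on unit vectors. For $m\ge Cn$ the set therefore contains $b$.

For the corresponding $u'$, the function $u+u'$ is a certificate for $\tilde W$ under $\tilde{\mathbb P}$. The same two lemmas show that $\tilde H\succ0$, so Proposition 3(b) completes this case.

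**(iv) Exact recovery when $q=\infty$.** Define three vectors indexed by $S^c$:
$$\zeta^\circ=\frac{\mathbb E[uZ_{S^c}]}{\varepsilon},\qquad \hat\zeta=\frac{\tilde{\mathbb E}[\hat uZ_{S^c}]}{\varepsilon},\qquad \tilde\zeta=\frac{\tilde{\mathbb E}[(1-\tilde W\cdot Z)Z_{S^c}]}{2\varepsilon}.$$
By (N1), $\varepsilon(1\pm\zeta_j^\circ)=\mathbb E[u(1\pm Z_j)]\ge2\eta\kappa^{d+2}$. Thus $\|\zeta^\circ\|_\infty\le1-c$. By (1), step (ii) and Hoeffding's inequality, both $\hat\zeta$ and $\tilde\zeta$ are within $C\omega_0$ of $\zeta^\circ$ in $\ell_\infty$.

Put $a=\|\tilde W\|_1$ and
$$\zeta=\frac{(1-a)\hat\zeta-2\tilde\zeta}{1+a}.$$
This is within $C\omega_0$ of $-\zeta^\circ$. For $m\ge C\log n$, we get $\|\zeta\|_\infty<1$ and $\|\tilde\zeta\|_\infty<1$.

Let $\mu$ be the law under which $X_r=1$, $Z_S=-s$, and the coordinates of $Z_{S^c}$ are independent with means $\zeta$. The distribution $\mathbb Q=(1-\hat u)\tilde{\mathbb P}+\varepsilon\mu$ is feasible, since every move costs at most one. Its risk is
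$$R^{\mathbb Q}(\tilde W)=\tilde R(\tilde W)+\tfrac\varepsilon2\big[(1+a)^2-(1-a)^2\big]=\tilde L(\tilde W)\ge\tilde F(\tilde W).$$
The negative gradient of $R^{\mathbb Q}$ at $\tilde W$ has blocks
$$\varepsilon\big[2s-(1-a)s-(1+a)s\big]=0,\qquad \varepsilon\big[2\tilde\zeta-(1-a)\hat\zeta+(1+a)\zeta\big]=0$$
on $S$ and $S^c$, respectively.

Moreover, $R^{\mathbb Q}$ is strictly convex. If a weight vector $v$ has $v\cdot Z=0$ almost surely under $\mathbb Q$, the component $\mu$ forces $v_{S^c}=0$. Then $\hat u<1$ and $\tilde H_{SS}\succ0$ force $v_S=0$. Since $R^{\mathbb Q}\le\tilde F$ everywhere, $\tilde W$ is the unique minimizer of $\tilde F$.

Finally, (5) and $\|\tilde\zeta\|_\infty<1$ are the lasso optimality conditions with strict dual feasibility. As $\tilde H_{SS}\succ0$, the vector $\tilde W$ is also the unique minimizer of $\tilde L$. ∎

### A.5 Proof of Lemma 8

Let $N=|S^c|\ge n-d-1\ge n/2$, and reveal the columns as in (N2).

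**(a)** In a subspace of codimension $k$, some $k$ coordinates are determined by the others. A new column therefore lies in a given such subspace with probability at most $(1-\kappa)^k$ [Odlyzko, 1988]. The expected number of columns of $M$ that fail to increase its rank before the rank reaches $m$ is at most
$$\sum_{k\ge1}\frac{(1-\kappa)^k}{1-(1-\kappa)^k}\le\kappa^{-2}.$$
If the final rank is below $m$, there are at least $N-m+1\ge n-d-m$ such columns. Markov's inequality gives the claim.

**(b)** Let $y$ lie in the shell $\Omega=\{y\in\mathbb R^m:1/2\le\|y\|_2\le3/2\}$, and let $g$ be standard normal. The conditional characteristic function of an entry has modulus at most $e^{-\kappa\sin^2t}$. For a column $M_j$, it follows that
$$\mathbb E\big[e^{-(y\cdot M_j)^2/2}\mid\text{past}\big]\le\mathbb E_g\exp\Big(-\kappa\sum_i\sin^2(gy_i)\Big)\le e^{-c_1},$$
since the sum is at least $1/(4\pi^2)$ whenever $1/2\le|g|\le1$.

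Let $Y=\int_\Omega e^{-\|M^\intercal y\|_2^2/2}dy$, with volume normalized so that the unit ball has volume one. Iterating the last bound gives $\mathbb EY\le(3/2)^me^{-c_1N}$.

Fix $0<\varrho\le1/2$ with $\varrho^2\le c_1/2$. Suppose some unit vector $y_0$ has $\|M^\intercal y_0\|_2^2\le\varrho^2N$. The ball of radius $\varrho$ around $y_0$ lies in $\Omega$, and the average of $\|M^\intercal y\|_2^2$ over it is
$$\|M^\intercal y_0\|_2^2+\frac{\varrho^2mN}{m+2}\le2\varrho^2N.$$
Jensen's inequality then gives $Y\ge\varrho^me^{-\varrho^2N}$. By Markov's inequality, this has probability at most $(3/(2\varrho))^me^{-c_1N/2}$, which is at most $e^{-cn}$ for $m\le cn$.

**(c)** Some vector is missing with probability at most $2^m(1-\kappa^m)^N$. If $\kappa^m\ge n^{-1/2}$, this is at most $\sqrt n\,e^{-\sqrt n/2}$. ∎

### A.6 Proof of Theorem 9

**(a)** Let $\varepsilon\le1/2$ and $t=1-2\varepsilon$. Flipping every response with probability $\varepsilon$ shows that, for all $W$,
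$$\tilde F(W)\ge2\varepsilon(1-\varepsilon)+\tfrac12\tilde{\mathbb E}(W\cdot Z-t)^2. \tag{6}$$
At $\varepsilon=1/2$ the right side is at least $\tilde F(0)$, so $W=0$ is a minimizer for every $\varepsilon\ge1/2$. It remains to attain the value $2\varepsilon(1-\varepsilon)$ with a vector supported on $S^c$.

We construct $v$, supported on $S^c$ and independent of $\varepsilon$, with $v\cdot z^{(i)}=1$ for all $i$ and
$$\ell_{tv}(x')-\ell_{tv}(x^{(i)})\le2t\,\mathrm{dist}(x^{(i)},x')\qquad\text{for all }i,\ x',\ t\in[0,1]. \tag{7}$$
This gives $\tilde F(tv)\le(1-t)^2/2+2t\varepsilon=2\varepsilon(1-\varepsilon)$. Both assertions then follow from (6).

If $q=\infty$, Lemma 8(c) provides a non-neighbor $j$ whose column equals the response column. Let $v$ be the $j$-th basis vector. The loss of $tv$ is $(1-t)^2/2$ on the data and at most $(1+t)^2/2$ elsewhere, so (7) holds.

If $q<\infty$, let $v$ be the interpolator on $S^c$ of least Euclidean norm. Lemma 8(b) gives $\|v\|_2\le C\sqrt{m/n}$. Suppose $x'$ differs from $x^{(i)}$ on a set $T$ of $k$ predictors, and put $b=\|v_T\|_1$. For $m\le cn^{1/q}$ with $c$ small,
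$$b\le C\sqrt{km/n}\le(2^{1/(2q)}-1)\,k^{1/(2q)}\le(k+1)^{1/(2q)}-1 .$$
The second inequality uses $k\le n$. The third holds because $(1+y)^\alpha-y^\alpha$ decreases in $y$ for $0<\alpha<1$, applied at $y=1/k$. Thus $(1+b)^2\le(k+1)^{1/q}$, which is also true for $k=0$.

If the response is unchanged, the new residual has size at most $1-t+2tb$. The gain in loss is at most
$$2t[(1-t)b+tb^2]\le2t[(1+b)^2-1]\le2tk^{1/q}.$$
If the response is flipped, the residual has size at most $1+t+2tb$. The gain is at most
$$2t[1+(1+t)b+tb^2]\le2t(1+b)^2\le2t(k+1)^{1/q}.$$
This proves (7).

**(b)** By Lemma 8(a) and (N1), with the stated probability $M$ has rank $m$ and every pattern of $Z_S$ occurs in the sample. Suppose $W$ is a minimizer with support $S$. Some sample $i_0$ has $z_S=-\operatorname{sign}W_S$. It attains the largest loss on the cube, and
$$\tfrac12(1+\|W\|_1)^2>\tfrac12=\tilde F(0)\ge\tilde F(W).$$

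Take a stationary worst-case plan. It changes no coordinate in $S^c$, because undoing such changes would preserve the risk and, as $q<\infty$, create slack. It does not move sample $i_0$ either, because undoing that move would create slack without lowering the risk.

Let $e_i$ be the mean of $x_r'-W\cdot x'$ over the destinations $x'$ of sample $i$. Stationarity in the coordinates $S^c$ reads $M^\intercal e=0$, so $e=0$. But $|e_{i_0}|=1+\|W\|_1$, a contradiction. ∎

### A.7 Proof of Theorem 10

For a compact convex set $E\subset\mathbb R^m\setminus\{0\}$, let
$$\Delta(E)=\mathbb E\Big(\max_{e\in E}\frac{\mathbf g\cdot e}{\|e\|_2}\Big)_+^2,\qquad \mathbf g\sim N(0,I_m).$$
We use the following case of Theorem I of Oymak and Tropp [2018]. Suppose $\Delta(E_m)/m\to\delta\in(0,1)$, and let $\Pi$ be an $N\times m$ matrix of independent uniform signs with $N/m\to\alpha$. Then the probability that $0\in\Pi E_m$ tends to one if $\alpha<\delta$, and to zero if $\alpha>\delta$. The case $\alpha\ge1$ follows by deleting rows.

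**(i) Reduction to a random subspace.** Condition on the columns in $\{r\}\cup S$, whose empirical law converges almost surely. The candidate (5) converges to $W^\circ$, and $p_m=\tilde{\mathbb P}(A)\to p>\varepsilon$.

Among vectors supported in $S$, the function $G_{(\varepsilon/p_m)\mathbf 1_A}$ is a lower bound for $\tilde F$. It is uniquely minimized at $\tilde W$, where it equals $\tilde F$. So $\tilde W$ is the only possible minimizer with support $S$.

By Proposition 3, $\tilde W$ is a minimizer exactly when it has a certificate. This is the event $0\in\Pi E_m$, where $\Pi=(z_j^{(i)})_{j\in S^c,\,i\in[m]}$ and
$$E_m=\Big\{(1-\tilde W\cdot z^{(i)}-2u_i)_{i}:\ u\in[0,1]^m,\ u_i=0\text{ if }x^{(i)}\notin A,\ \textstyle\sum_iu_i=\varepsilon m\Big\}.$$
Values of $u_i$ on identical samples can be averaged to give a function on the cube. Under our conditioning, the entries of $\Pi$ are independent uniform signs.

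**(ii) The statistical dimension.** Put $\pi_m=\varepsilon/p_m$, and let $\bar e\in E_m$ correspond to $u=\pi_m\mathbf 1_A$. Then $\sigma_m^2:=\|\bar e\|_2^2/m\to\sigma^2$. We have $\sigma^2\ge\kappa^{d+1}$, by considering the event $Z_S=-s$.

Every $e\in E_m$ equals $\bar e-2(u-\pi_m\mathbf 1_A)$. The two terms are orthogonal because $\bar e$ is constant on $A$. Hence $0\notin E_m$, and $|\mathbf g\cdot\bar e|/\|e\|_2\le|\mathbf g\cdot\bar e|/\|\bar e\|_2$, whose second moment is one.

Let $\gamma_m$ be the empirical quantile function of the values $-\mathbf g_i$ with $x^{(i)}\in A$. Up to an error vanishing in mean square, $m^{-1/2}\max_e\mathbf g\cdot e/\|e\|_2$ equals
$$\sup_U\frac{2p_m\int_0^1\gamma_m(U-\pi_m)}{\big(\sigma_m^2+4p_m\int_0^1(U-\pi_m)^2\big)^{1/2}},$$
over $U:[0,1]\to[0,1]$ with integral $\pi_m$. We may allow all measurable $U$ here, since averaging over the steps of $\gamma_m$ preserves the numerator and does not increase the denominator.

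This expression is Lipschitz in $\gamma_m\in L^2(0,1)$. It is continuous in $(p_m,\sigma_m,\pi_m)$, because the mean of $U$ can be adjusted by mixing with the constant $0$ or $1$. The function $\gamma_m$ converges in $L^2(0,1)$, in mean square, to the normal quantile function. Therefore $\Delta(E_m)/m\to\delta$.

**(iii) Conclusion.** Clearly $\delta>0$, and $(\mathbb E[gU])^2\le\operatorname{Var}U$ gives $\delta\le p<1$. The cited theorem now proves (b), and gives a certificate in case (a).

In case (a) we have $\lambda>1$. The subspace bound in A.5 shows that the data matrix has full column rank, except with probability at most $\sum_{k>m-n}(1-\kappa)^k\to0$. Proposition 3(b) gives uniqueness.

Finally, put $\pi_0=\varepsilon/p$. The quantity $|\mathbb E[gU]|$ is maximized by a tail indicator, with value $(1+o(1))\pi_0\sqrt{2\log(1/\pi_0)}$ as $\varepsilon\to0$. Since $\operatorname{Var}U\le\pi_0$, and $p$ and $\sigma$ are bounded below, $\delta=(8+o(1))\varepsilon^2\log(1/\varepsilon)/\sigma^2$. ∎

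### A.8 Proof of Lemma 11

There are at most $\kappa^{-(d+1)}$ cells, so the first claim follows from (N1) and a Chernoff bound.

Choose $I\subseteq S^c$, independent in the moral graph, with $|I|\ge cn$. Condition on the other columns. For $j\in I$, let $V_j$ list the sums, over the samples in each cell, of the first coordinate of $\mathcal E(x_j^{(i)})$. By (N3), these vectors are independent.

For a fixed $h\ne0$, we have $h\cdot V_j\ne0$ with probability at least $\kappa'$. To see this, fix all entries of the column except one, in a cell where $h\ne0$. At most one value of that entry's first coordinate makes the sum vanish.

Thus each new $V_j$ increases the rank with probability at least $\kappa'$ until the rank is full. The number of cells is bounded, so the $V_j$ span the whole space with probability at least $1-Ce^{-cn}$. ∎

### A.9 Proof of Theorem 12

Work on the event of Lemma 11. Suppose $W$ is a minimizer with support $S$, and let $\mathbb Q$ be a stationary worst-case distribution.

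**(a)** Every cell is observed, so the largest sample loss is $(1+\|W\|_1)^2/2$. This exceeds the robust risk, which is at most $1/2$.

Redistribute $\mathbb Q$ within each cell in proportion to $\tilde{\mathbb P}$. This preserves the risk and strictly lowers the divergence, unless it leaves $\mathbb Q$ unchanged. As there is no slack, $d\mathbb Q/d\tilde{\mathbb P}$ is a function of the cell.

So is $h=(d\mathbb Q/d\tilde{\mathbb P})(x_r-W\cdot x)$. It is non-zero because $R^{\mathbb Q}(W)\ge\tilde R(W)>0$. Stationarity gives $\tilde{\mathbb E}[hX_j]=0$ for all $j\in S^c$, contradicting Lemma 11.

**(b)** The lower bound on cell masses gives $\tilde H_{SS}\succeq cI$. Together with $\tilde R(W)\le1/2$, it also gives $\|W\|_1\le C$. Every move costs at least one, so $\mathbb Q$ is within total variation distance $\varepsilon$ of $\tilde{\mathbb P}$. Stationarity therefore implies
$$|\tilde{\mathbb E}[(1-W\cdot Z)Z_j]|\le C\varepsilon\qquad(j\ne r).$$
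The inequalities for $j\in S$ place $W$ within $C\varepsilon$ of the empirical least-squares fit $\bar W$ on $S$. If $\varepsilon\le c_0/\sqrt m$, it follows that
$$\Big|\sum_i(1-\bar W\cdot z^{(i)})z_j^{(i)}\Big|\le Cc_0\sqrt m\qquad\text{for all }j\in S^c. \tag{8}$$

This event involves neither $W$ nor $\varepsilon$. To bound its probability, condition on the columns outside the set $I$ of A.8, assuming only the bound on cell masses. At least $cm$ of the coefficients in (8) are at least one. For each $j\in I$, at least $c'm$ of the corresponding entries are fair, except with probability $e^{-cm}$.

A sum of $k$ uniform signs with coefficients at least one lies in a given interval of length $l$ with probability at most $C(1+l)/\sqrt k$ [Erdős, 1945]. For small $c_0$ and large $m$, each inequality in (8) with $j\in I$ therefore holds with probability at most $1/2$. These events are independent, so (8) has probability at most $2^{-|I|}$.

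**(c)** We have $\tilde R(W)\le\tilde F(W)\le\tilde F(W^*)\le\tilde R(W^*)+C\varepsilon$. On weights supported in $S$, the quadratic $\tilde R$ converges in probability to a strictly convex quadratic minimized at $W^*$. For small $\varepsilon_1$ and large $m$, the weights $W$ are therefore close enough to $W^*$ that the same pair of cells remains the unique steepest move. Its gain is positive, since reversing a move negates its gain.

Take $\varepsilon_1$ small enough that the whole budget can be spent on this move. Every worst-case plan then uses only this move. As $q<\infty$, it changes no non-neighbor.

The move shifts the residual vector by a fixed amount. The residual has dimension at least two, so some $e\ne0$ is orthogonal to that shift. Let $h$ be the inner product of the residual with $e$. Transport changes neither $h$ nor $X_{S^c}$, so stationarity gives $\tilde{\mathbb E}[h\,\mathcal E(X_j)]=0$ for all $j\in S^c$.

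The function $h$ depends only on the cell. It is non-zero because the encodings of the response affinely span their space. This contradicts Lemma 11. ∎

### A.10 Proof of Proposition 13

**(a)** Assumption 1 holds with $\kappa=1/4$. Generate the network by declaring each node *open* independently with probability $\theta$. A closed node receives a uniform sign, and an open node $j$ receives a sign with conditional mean $f_j/\theta$. Call an edge open if its head is open. Since the $f_j$ are odd, flipping all signs in one component of the open graph preserves the conditional law.

*Correlations.* Given the open nodes, $X_i$ and $X_j$ are centered. They are independent unless an open path without colliders joins them. A collider-free path of length $k$ is open with probability $\theta^k$, and at most $d^k$ paths of length $k$ start at $i$. Hence, for small $\theta$,
$$\sum_{j\ne i}|H_{ij}|\le2d\theta,\qquad\sum_{j\in S^c}|H_{rj}|\le2d^2\theta^2. \tag{9}$$
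In particular, Assumption 2 holds with $K=2$.

*Weights.* Let $s=\operatorname{sign}H_{Sr}$ and $b=H_{Sr}-2\varepsilon s$. Set $W_S^\circ=H_{SS}^{-1}b$, with zeros elsewhere. We have $s_jb_j\ge2\beta$ and $\|b\|_1\le2d\theta$. By (9),
$$\|W^\circ\|_1\le4d\theta\le\tfrac12,\qquad \|W_S^\circ-b\|_1\le8d^2\theta^2\le\beta.$$
So $W^\circ_S$ has signs $s$ and entries of size at least $\beta$. The vector $\zeta=(H_{S^cr}-H_{S^cS}W_S^\circ)/(2\varepsilon)$ satisfies $\|\zeta\|_1\le5d^2\theta^2/\varepsilon\le1/8$.

*A conditional Gram matrix.* Considering the event that $r$ and its neighbors are closed gives $p=\mathbb P(A)\ge2^{-d-1}$. Let $J=\{r\}\cup S^c$ and $\Gamma=\mathbb E[Z_JZ_J^\intercal\mid A]$, which has unit diagonal.

Any path of length $k$ has at least $\lceil k/2\rceil$ distinct heads. The expected number of other nodes in the open component of a given node is therefore at most $\chi=\sum_{k\ge1}d^k\theta^{\lceil k/2\rceil}$.

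Take distinct $i\in J$ and $j\in S^c$. If the component of $j$ avoids $S\cup\{r,i\}$, flipping it preserves $A$ and negates $X_iX_j$. So $|\mathbb E[\mathbf 1_AX_iX_j]|$ is at most the probability that $j$ is connected to $S\cup\{r,i\}$. These probabilities sum over $j$ to at most $(d+2)\chi$. For $i\in S^c$, the same argument gives $|\mathbb E[\mathbf 1_AX_iX_r]|\le\chi$.

Thus the absolute off-diagonal row sums of $\Gamma$ are at most $(d+3)\chi/p$. This is at most $1/8$ when $\theta_0(d)$ is small.

*The certificate.* Let $t=\Gamma^{-1}(1,\zeta)$. Then $\|t\|_1\le9/7$ and $\|t-(1,0)\|_1\le1/8+9/56<1/2$. Define
$$u=(\varepsilon/p)\,\mathbf 1_A\,(t\cdot Z_J).$$
We have $\mathbb E[uZ_J]=\varepsilon(1,\zeta)$ and $\mathbb E[uZ_S]=\varepsilon s$, which give (1). On $A$,
$$\varepsilon/2\le u\le3\cdot2^d\theta\le1/2.$$
Assumption 4 therefore holds with $\eta=\varepsilon/2$.

**(b)** Assumption 1 holds with $\kappa=(1-\rho_1)/2$. Correlations multiply along paths, so the absolute row sums of $H$ are bounded, which gives Assumption 2.

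The variables $Z_k$ for $k\in S$ are independent, with means $h_k=H_{rk}$. The least-squares weights on $S$ are therefore
$$W_k^*=\frac{h_k/(1-h_k^2)}{1+\sum_{l\in S}h_l^2/(1-h_l^2)},$$
and $c\le|W_k^*|\le\rho_1$. Put $s=\operatorname{sign}h$. For small $\varepsilon$, the vector $W_S^\circ=W_S^*-2\varepsilon H_{SS}^{-1}s$ has signs $s$, and the sizes of its entries are bounded away from $0$ and $1$.

Take $u=\varepsilon\mathbf 1_A/\mathbb P(A)$, which lies in $[\varepsilon,1/2]$ on $A$. Equation (1) holds for $j\in S$ by construction. For $j\in S^c$, the conditional mean of $Z_j$ given $(X_r,X_S)$ is either zero or a constant multiple of some $Z_k$ with $k\in S$. So (1) holds for these $j$ as well. ∎
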